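# Spurious Local Minima in Minimum Fisher Information Reconstruction: The Square Root Program and the Sine Kernel

Claude

*Autonomous unpublished manuscript*

The density of least Fisher information with given moments solves a convex program, which the substitution $x=y^2$ turns into an equivalent nonconvex one. We ask whether this equivalence extends to local solutions. Take the cosine or algebraic moments of order at most $n$ of any strictly positive density on $[0,1]$ with finite Fisher information. We show that for all large $n$ the nonconvex program has at least $\exp(n^{1/12})$ mutually separated sets of nonglobal local minimizers. For the uniform density and cosine moments, any given finite subset of $(0,1)$ is, for large $n$, within $2/n$ of the zero set of a local minimizer. The proofs reduce the program to a sine kernel energy of the zeros, whose wells are located by means of Calogero–Moser matrices.

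*Key words.* Fisher information, moment problem, spurious local minima, Burer–Monteiro factorization, sine kernel.

## 1. Introduction

Let $\bar x$ be an unknown density on $T=[0,1]$ of which we have measured the moments

$$\int_T a_\nu(t)\bar x(t)\,dt=b_\nu,\qquad \nu=0,\dots,n. \tag{1.1}$$

We abbreviate (1.1) to $A\bar x=b$. We treat the *cosine moments* $a_\nu(t)=\cos\nu\pi t$, which are autocovariances when $\bar x$ is a spectral density, and the *algebraic moments* $a_\nu(t)=t^\nu$. Borwein, Lewis and Noll (1996) estimate $\bar x$ through the convex program

$$(P_n)\qquad \text{minimize}\quad I_F(x)=\int_T\frac{x'^2}{x}\,dt\quad\text{subject to}\quad x\ge0,\ Ax=b .$$

By their Theorems 2.1, 2.2 and 2.4, $(P_n)$ has a unique solution $x_n$. It is strictly positive, and $x_n\to\bar x$ uniformly if $I_F(\bar x)<\infty$. Existence and convergence are proved there by passing to the square root program

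$$(\tilde P_n)\qquad \text{minimize}\quad 4\int_T y'^2\,dt\quad\text{subject to}\quad y\in H^1(T),\ Ay^2=b .$$

Its global minimizers are $\pm\sqrt{x_n}$. Its critical points are the feasible solutions of

$$4y''=Qy,\qquad y'(0)=y'(1)=0,\qquad Q\in\mathscr V_n:=\operatorname{lin}\{a_0,\dots,a_n\}. \tag{1.2}$$

Example 2.2 of the same paper points out that (1.2) also has feasible solutions with zeros. That example has $n=0$, and these extra solutions are saddle points. Our purpose is to find out whether, once more moments are measured, such solutions can be *local minima*, how numerous they are, and where their zeros can lie.

We prove that for every strictly positive $\bar x$ with $I_F(\bar x)<\infty$, for either kind of moments, and for all large $n$, program $(\tilde P_n)$ has at least $\exp(n^{1/12})$ separate families of nonglobal local minimizers (Theorem 5.2). For $\bar x\equiv1$ and cosine moments, any fixed finite set of interior zeros can be prescribed up to an error $2/n$ once $n$ is large (Theorem 5.3). The cause is the sharp cutoff at order $n$. A zero of $y$ creates a slowly decaying ripple at the cutoff frequency, and the ripples of several zeros lock their positions.

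The square root substitution was used in density estimation by Good and Gaskins (1971), and its effect on global solutions was examined by de Montricher, Tapia and Thompson (1975). Excited states that match finitely many averages of a density are studied by Garrigue (2022) through a dual problem. In finite dimensions, entrywise squaring creates no spurious local minima for a smooth convex objective on the simplex; see Levin, Kileel and Boumal (2025).

One may also read $(\tilde P_n)$ as a rank one factorization, in the sense of Burer and Monteiro (2005), of a semidefinite program. Spurious minima of low rank factorizations are known for suitably chosen costs; see Waldspurger and Waters (2020) and O'Carroll, Srinivas and Vijayaraghavan (2022), and see Blekherman, Sinn, Velasco and Zhang (2024) for sums of squares. Here the cost and the measurements are fixed, and the positive density is arbitrary. We know of no earlier count of local minima for $(\tilde P_n)$.

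Our plan is to glue copies of a profile and then minimize a reduced energy, as is done for multipeak solutions of elliptic equations, for instance by Lin, Ni and Wei (2007). Section 2 reduces the question to the cost of a set of zeros. Section 3 constructs the profile, and §4 computes the cost. The resulting energy is of the collective coordinate type studied by Fan, Percus, Stillinger and Stillinger (1991). Its wells are found in §5, and §6 contains two examples.

**Notation.** Throughout, $\bar x$ is strictly positive on $T$, $I_F(\bar x)<\infty$, and $n$ is large. Thus $x_n$ is bounded above and away from zero, uniformly in $n$. The letters $c,C$ denote positive constants that do not depend on $n$. Except in Proposition 4.3 and Theorem 5.3, they do not depend on the number of zeros either. We write $f\asymp g$ for $cg\le f\le Cg$, and

$$u(s)=\frac1{1+|s|},\qquad \operatorname{sinc}s=\frac{\sin s}{s},\qquad \hat f(\xi)=\int_{\mathbb R}f(s)e^{-is\xi}\,ds .$$

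## 2. Zeros and traps

We first fix a way of counting under which a continuum of equivalent local minimizers counts only once.

DEFINITION 2.1. A *trap* is a nonempty compact set $\mathscr C\subset H^1(T)$ of feasible points of $(\tilde P_n)$ such that the objective is constant on $\mathscr C$ and strictly larger at all other feasible points in some neighborhood of $\mathscr C$.

Every member of a trap is a local minimizer, and no continuous feasible path with nonincreasing objective leaves a trap. For $Z=(t_1,\dots,t_k)$ with $0<t_1<\dots<t_k<1$, put

$$m(Z)=\inf\Big\{4\int_Ty'^2:\ Ay^2=b,\ y(t_1)=\dots=y(t_k)=0\Big\}.$$

LEMMA 2.2. *Let $\mathscr B\subset\mathbb R^k$ be a nonempty compact set of such tuples, on which $m$ is finite. Suppose that*

(1) *for each $Z\in\partial\mathscr B$ there is $Z'\in\mathscr B$ with $m(Z')<m(Z)$;*

(2) *for $Z\in\mathscr B$, no function attaining $m(Z)$ vanishes identically on a component of $T\setminus Z$.*

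*Then there is a trap each of whose members has exactly $k$ zeros, and these zeros form a tuple in $\mathscr B$.*

PROOF. Minimize the objective over all feasible $y$ that vanish on some $Z\in\mathscr B$. Since $\int y^2=b_0$, minimizing sequences are bounded in $H^1(T)$, and the constraints survive uniform convergence. So the set $\mathscr M$ of minimizers is nonempty. It is compact, because weak convergence together with convergence of norms is strong convergence.

Let $y\in\mathscr M$ vanish on $Z\in\mathscr B$. By (1), $Z$ is interior to $\mathscr B$. The function $|y|$ attains $m(Z)$. The constraints are regular at $|y|$, since for $0\neq Q\in\mathscr V_n$ the variation $Q|y|$ changes $\int Qy^2$ at the rate $2\int Q^2y^2>0$. Hence $|y|$ satisfies (1.2) away from $Z$. A zero outside $Z$ would be a double zero, and then $|y|$ would vanish on a whole component, contrary to (2). So the zero set of $y$ is exactly $Z$.

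Let $\mathscr C$ consist of the members of $\mathscr M$ that are positive at $0$ and change sign at each zero. This set is closed. It is nonempty because we may choose the sign freely on each component. A feasible $\tilde y$ that is uniformly close to some $y\in\mathscr C$ changes sign near each zero of $y$, and so vanishes on a tuple in $\mathscr B$. Its objective is therefore at least that of $y$. In case of equality $\tilde y\in\mathscr M$, so $\tilde y$ has no further zeros and belongs to $\mathscr C$. □

We next remove the background density and rescale. Write $y=\sqrt{x_n}\,\varphi$, and let $Q$ be the multiplier of $\sqrt{x_n}$ in (1.2). Integration by parts gives $\int(4y'^2+Qy^2)=4\int x_n\varphi'^2$. For feasible $y$ we have $\int Qy^2=\int Qx_n=-I_F(x_n)$, and therefore

$$4\int_Ty'^2\,dt=I_F(x_n)+4\int_Tx_n\varphi'^2\,dt. \tag{2.1}$$

Introduce a variable $s$, an interval $J$ and a weight $q$ as follows.

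- In the algebraic case, $s=n\arccos(1-2t)$, $J=[0,\pi n]$ and $q(s)=\frac12\sin(s/n)$.
- In the cosine case, $s=\pi nt$ and $q=1/\pi$. We reflect in $s=0$, take $J=[-\pi n,\pi n]$, and require all functions on $J$ to be even and all sets of zeros to be symmetric.

In both cases $dt=q\,ds/n$, and $\mathscr V_n$ is spanned by $\cos(\nu s/n)$, $0\le\nu\le n$. Until §6, primes refer to $s$. Put $p=x_n/q$ and $r=x_nq$. For a finite set $S\subset J$ define

$$E(\varphi)=4\int_Jp\varphi'^2,\qquad e(S)=\inf\Big\{E(\varphi):\ \varphi|_S=0,\ \int_J(\varphi^2-1)Qr=0\ \text{ for all }Q\in\mathscr V_n\Big\}.$$

If $S$ corresponds to $Z$, then (2.1) gives

$$m(Z)=I_F(x_n)+n\,e(S), \tag{2.2}$$

with $n/2$ in place of $n$ in the cosine case. Since $I_F(x_n)\le I_F(\bar x)$, we also have

$$\int_J(x_n'^2+q'^2)\le C/n. \tag{2.3}$$

## 3. The profile of a single zero

In this section we solve the limiting problem on the line and determine the tail of its solution.

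THEOREM 3.1. *There are even functions $Y,\Lambda$ on $\mathbb R$ such that, with*

$$\eta=Y^2-1,\qquad G=4Y'^2+\Lambda\eta,\qquad \kappa=4\int_{\mathbb R}Y'^2>0,$$

*the following hold:*

(1) $Y\asymp\min(1,|s|)$, $\ 4Y''=\Lambda Y$ *for* $s\ne0$, *and* $2\eta''=\Lambda+G$;

(2) $\hat\Lambda=-\hat G\,1_{\{|\xi|\le1\}}$ *and* $\hat\eta=-\hat G\,(2\xi^2)^{-1}1_{\{|\xi|>1\}}$;

(3) $|\Lambda|+|\eta|+|Y'|\le Cu$, $\ |G|\le Cu^2$, *and* $\hat G\in H^1(\mathbb R)$;

(4) $\hat G(1)^2=4\pi\kappa$;

(5) *for* $d\ge2$,

$$-\int_{\mathbb R}\eta'(s)\eta'(s-d)\,ds=\kappa\operatorname{sinc}d+O(d^{-2}\log d).$$

PROOF. Let $PW$ be the space of real even $L^2$ functions with spectrum in $[-1,1]$, and let $\Pi_\infty$ be the projection onto it. We minimize $\int Y'^2$ over even $Y$ such that

$$Y-1\in H^1(\mathbb R),\qquad Y(0)=0,\qquad \Pi_\infty(Y^2-1)=0.$$

The choice $Y^2=1-\cos(2s)\operatorname{sinc}^2(s/2)$ is admissible, and we may assume $Y\ge0$. The spectral condition gives $\|\eta\|_2\le\|\eta'\|_2$. Hence

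$$\|Y\|_\infty^2-1\le\|\eta\|_\infty\le\|\eta'\|_2\le2\|Y\|_\infty\|Y'\|_2 .$$

As $|Y-1|\le|\eta|$, the functions $Y-1$ are bounded in $H^1$ along a minimizing sequence. A weak limit is a minimizer $Y$.

For $g\in PW$, the derivative of the constraint in the direction $Yg$ is $2(g+\Pi_\infty(\eta g))$. The operator $g\mapsto g+\Pi_\infty(\eta g)$ is a Hilbert–Schmidt perturbation of the identity. It is injective, since $\int Y^2g^2=0$ forces the analytic function $g$ to vanish. It is therefore onto, and the multiplier rule provides $\Lambda\in PW$ with $4Y''=\Lambda Y$ for $s\ne0$.

A nontrivial solution of this equation has no double zero. Thus $Y>0$ on $(0,\infty)$ and $Y'(0+)>0$, and (1) follows. The function $G$ is continuous, bounded and integrable. Taking Fourier transforms in $2\eta''=\Lambda+G$ gives (2).

For (3), let $f=|\Lambda|+|\eta|+|\eta'|$, which lies in $L^2\cap L^\infty$. The inverse transforms of $1_{\{|\xi|\le1\}}$, $\xi^{-2}1_{\{|\xi|>1\}}$ and $\xi^{-1}1_{\{|\xi|>1\}}$ are $O(u)$. So (2) gives $f\le Cu*|G|$. Also $|G|\le Cf^2$ for $|s|\ge1$.

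The weight $w(s)=\min(1+|s|,R)$ satisfies $wu\le1$ and $w(s)\le w(s-v)+w(v)$. For $B\ge1$ we obtain

$$\|wf\|_\infty\le CB\|G\|_1+C\|u\|_2\,\|f1_{\{|s|>B\}}\|_2\,\|wf\|_\infty .$$

Choose $B$, independently of $R$, so that the last term can be absorbed, and let $R\to\infty$. Then $f\le Cu$, so $|Y'|\le Cu$ and $|G|\le Cu^2$. In particular $sG\in L^2$, and so $\hat G\in H^1$.

For (4), an integration by parts in (2) yields

$$s\Lambda(s)=-\pi^{-1}\hat G(1)\sin s+f_0(s),$$

where $f_0\in L^2$ has spectrum in $[-1,1]$. In particular $\int f_0\eta'=0$. Multiply this identity by $e^{-\epsilon s^2}\eta'$, integrate, and let $\epsilon\to0$. Since $\Lambda\eta'=4(Y'^2)'$, the left side tends to $-\kappa$. The integral $\int e^{-\epsilon s^2}\eta'\sin s\,ds$ is a Gaussian mean of $-\xi\hat\eta(\xi)$ about $\xi=1$. It tends to the average of the one-sided limits there, which is $\hat G(1)/4$. This proves (4).

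For (5), put $\Gamma=G*G$. This function is even and $O(u^2)$, and $\hat\Gamma(1)=4\pi\kappa$. By (2), $\int\eta'(s)\eta'(s-d)\,ds$ is the value at $d$ of the convolution of $\Gamma$ with

$$\frac1{4\pi}\int_1^\infty\frac{\cos s\xi}{\xi^2}\,d\xi=-\frac{\operatorname{sinc}s}{4\pi}+O(u(s)^2).$$

The remainder contributes $O(d^{-2})$. In $\int\Gamma(v)\operatorname{sinc}(d-v)\,dv$, replacing the denominator $d-v$ by $d$ causes an error $O(d^{-2}\log d)$, as one sees by splitting at $|v|=d/2$. What is left is $\hat\Gamma(1)\operatorname{sinc}d$. □

Identity (4) guarantees that the oscillating tail is really present. To transplant the profile we use the $2\pi n$-periodic functions

$$\Lambda_n(s)=\frac1{2\pi n}\sum_{|\nu|\le n}\hat\Lambda(\nu/n)e^{i\nu s/n},\qquad \eta_n(s)=\frac1{2\pi n}\sum_{|\nu|>n}\hat\eta(\nu/n)e^{i\nu s/n}.$$

The next lemma is proved in the Appendix.

LEMMA 3.2. *For $|s|\le3\pi n/2$ we have $|\Lambda_n-\Lambda|+|\eta_n-\eta|\le C/n$.*

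## 4. The cost of several zeros

We shall estimate $e(S)$ from an approximate solution and an approximate multiplier. Put $\zeta=\min(1,\operatorname{dist}(\cdot,S))$. A *trial function with constant $C_0$* is a continuous function $\psi$ on $J$, of class $C^2$ off $S$, such that

$$\zeta/C_0\le\psi\le C_0\zeta,\qquad|\psi'|\le C_0q,$$

and $p\psi'$ vanishes at the ends of $J$. We write $\Lambda_\psi=4(p\psi')'/(r\psi)$.

The following lemma says that the error in the value is quadratic in the residuals. Its proof is in the Appendix.

LEMMA 4.1. *Given $C_0$, there are $R,\varepsilon_0,C>0$ with the following property. Suppose the intervals of radius $R$ about the points of $S$ are disjoint subsets of $J$ on which $q\ge1/C_0$. Let $\psi$ be a trial function with constant $C_0$, let $Q\in\mathscr V_n$, and suppose that for some $\varepsilon\le\varepsilon_0$*

$$\|\zeta(\Lambda_\psi-Q)\|_2\le\varepsilon, \tag{4.1}$$

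$$\Big|\int_J(\psi^2-1)gp\Big|\le\varepsilon\|g\|_2\quad\text{for all }g\in q^2\mathscr V_n. \tag{4.2}$$

*Then*

$$|e(S)-\ell|\le C\varepsilon^2,\qquad\text{where}\quad\ell=E(\psi)+\int_JQ(\psi^2-1)r ,$$

*and every nonnegative $\varphi$ attaining $e(S)$ satisfies $\|\varphi-\psi\|_\infty\le C\varepsilon$.*

For small $\varepsilon$ the last assertion gives hypothesis (2) of Lemma 2.2, since every component of $J\setminus S$ contains a point where $\zeta=1$.

We first apply the lemma to a cluster of zeros around a center $\gamma$. Fix a small $\delta>0$, on which constants may depend. In the algebraic case let $\gamma\in[2\delta n,(\pi-2\delta)n]$. In the cosine case let $\gamma=0$.

PROPOSITION 4.2. *Let $\log^2n\le D\le L\le\sqrt n$. Let $S=\{s_1,\dots,s_K\}\subset[\gamma-L,\gamma+L]$ have mutual distances at least $D$, and put*

$$\varepsilon^2=\frac{K\log^3n}{D^2}+K\sqrt{\frac Ln}\,.$$

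*If $\varepsilon$ is sufficiently small, then Lemma 4.1 applies with $C\varepsilon$ in place of $\varepsilon$, and*

$$e(S)=\kappa\,p(\gamma)\sum_{j,l=1}^K\operatorname{sinc}(s_j-s_l)+O(\varepsilon^2). \tag{4.3}$$

PROOF. A subscript $j$, $l$ or $m$ on a function denotes translation by the corresponding point of $S$.

(a) *Elementary estimates.* Let $U=\sum u_j$. At each point, the sum of all terms $u_j$ except the largest is at most $\beta=C\log n/D$. Also $\int u_ju_l\le C\log n/|s_j-s_l|$. Consequently $U\le C$, and

$$\sum_{j\ne l}u_ju_l\le2\beta U,\qquad \int U^2\le CK,\qquad \int\sum_{j,l,m\text{ distinct}}u_ju_lu_m\le\frac{CK\log^3n}{D^2}. \tag{4.4}$$

Put $\rho(s)=\sqrt{|s-\gamma|/n}$. We have $K\le3L$, and $U\le2K/|s-\gamma|$ for $|s-\gamma|\ge2L$. Hence

$$\int U^2\rho\le CK\sqrt{L/n}. \tag{4.5}$$

Let $\Omega=(\beta+\rho)U+K/n$. By (4.4) and (4.5), the $L^2$ norm of $\Omega$ over the period $[\gamma-\pi n,\gamma+\pi n]$ is $O(\varepsilon)$. This period contains $J$.

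On the window $W=[\gamma-\delta n,\gamma+\delta n]$ we have $q\asymp1$. By (2.3), $\|p'\|_{L^2(W)}\le Cn^{-1/2}$, and $p,q,r$ differ on $W$ from their values at $\gamma$ by $O(\rho)$.

(b) *The trial function and the multiplier.* Let $\chi$ be a smooth cutoff, symmetric about $\gamma$, supported in $W$, equal to $1$ on the middle half of $W$, and with bounded first and second derivatives. Put

$$\psi_0=\prod_jY_j,\qquad\psi=1+\chi(\psi_0-1).$$

At each point the product of all factors but the nearest is $1+O(\beta)$. So $\psi$ is a trial function with a fixed constant, and $|\psi'|+|\psi^2-1|\le CU$.

In the cosine case take $Q=q(\gamma)^{-2}\sum_j\Lambda_n(s-s_j)$, which is even because $S$ is symmetric. In the algebraic case add the reflected terms $q(\gamma)^{-2}\Lambda_n(s+s_j)$. Each of these is $O(1/n)$ on $J$, since $s+s_j$ stays at distance at least $\delta n$ from $2\pi n\mathbb Z$. In both cases $Q\in\mathscr V_n$, and Lemma 3.2 gives

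$$Q=q(\gamma)^{-2}\sum_j\Lambda_j+O(K/n)\quad\text{on }J. \tag{4.6}$$

(c) *The residuals.* Away from $S$,

$$\frac{4\psi_0''}{\psi_0}=\sum_j\Lambda_j+4\sum_{j\ne l}\frac{Y_j'Y_l'}{Y_jY_l}.$$

The double sum is $O(\beta U/\zeta)$. Outside the middle half of $W$, the functions $U$, $\psi'$ and $\psi''$ are $O(K/n)$. Since $p/r=q^{-2}$, we obtain $\zeta|\Lambda_\psi-Q|\le C(\Omega+|p'|1_W)$. This gives (4.1).

Extend $(\psi^2-1)p$ by zero outside $W$. On the period centered at $\gamma$,

$$(\psi^2-1)p=p(\gamma)\sum_j\eta_n(s-s_j)+O(\Omega).$$

This remains true if we delete from $\eta_n$ the terms with $|\nu|=n+1,n+2$, which are $O(1/n)$. The sum is then orthogonal over the period to $q^2\mathscr V_n$, whose members are even trigonometric polynomials in $s/n$ of degree at most $n+2$. This gives (4.2).

(d) *The value.* In $\ell$ we insert (4.6), freeze $p$ and $r$ at $\gamma$, and remove the cutoff. The three errors are $O(K^{3/2}n^{-1/2})$, $O(K\sqrt{L/n})$ and $O(K^2/n)$, each of which is $O(\varepsilon^2)$. Thus

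$$\ell=p(\gamma)\int_{\mathbb R}\Big(4\psi_0'^2+\sum_j\Lambda_j(\psi_0^2-1)\Big)+O(\varepsilon^2).$$

The integrand is exactly

$$\sum_jG_j+\sum_j(G_j+\Lambda_j)\Big(\prod_{l\ne j}(1+\eta_l)-1\Big)+\sum_{j\ne l}\eta_j'\eta_l'\prod_{m\ne j,l}(1+\eta_m). \tag{4.7}$$

By (4.4), the terms with three or more distinct indices contribute $O(\varepsilon^2)$. Since $\int\Lambda\eta=0$, we have $\int G=\kappa$. Since $G+\Lambda=2\eta''$, the remaining terms integrate to

$$K\kappa-\sum_{j\ne l}\int\eta_j'\eta_l' .$$

Now apply Theorem 3.1(5). Its errors add up to $O(K\log n/D^2)$, and (4.3) follows. □

For the uniform density we can let the zeros spread over the whole interval.

PROPOSITION 4.3. *Take cosine moments and $\bar x\equiv1$. Fix $K$ and $\delta>0$. Let $S=\{n\theta_1,\dots,n\theta_K\}$ be symmetric, with $|\theta_j|<\pi$ and with the $\theta_j$ at mutual distances at least $\delta$ modulo $2\pi$. Then Lemma 4.1 applies with $\varepsilon=O(1/n)$, and uniformly in $S$,*

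$$e(S)=K\ell_n+\frac{\pi\kappa}{n}\sum_{j\ne l}\frac{\sin\big((n+\frac12)(\theta_j-\theta_l)\big)}{2\sin\big(\frac12(\theta_j-\theta_l)\big)}+o(1/n), \tag{4.8}$$

*where $\ell_n$ does not depend on $S$.*

PROOF. Here $x_n=1$, $p=\pi$ and $r=1/\pi$. We regard $J$ as a circle and use the circular distance in $u$.

Comparing Fourier coefficients shows that $2\eta_n''-\Lambda_n$ is the periodization of $G$, which equals $G+O(n^{-2})$ on $J$. By Lemma 3.2, $\eta_n-\eta$ and its second derivative are $O(1/n)$ on $J$. Hence so is its first derivative.

Let $\chi_0$ be smooth and even, equal to $0$ for $|s|\le1$ and to $1$ for $|s|\ge2$. Define periodic functions by their values on $J$:

$$\tilde\eta=\eta+\chi_0(\eta_n-\eta),\qquad\tilde Y=\sqrt{1+\tilde\eta},\qquad\tilde G=4\tilde Y'^2+\Lambda_n\tilde\eta .$$

Then $\tilde G=G+O(u/n)$, and therefore

$$2\tilde\eta''=\Lambda_n+\tilde G+O(u/n),\qquad 4\tilde Y''/\tilde Y=\Lambda_n+O(u/n). \tag{4.9}$$

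For $|s|\ge1$ the second relation is the first one divided by $\tilde Y^2$. For $|s|<1$ it is Lemma 3.2.

Take $\psi=\prod_j\tilde Y_j$ and $Q=\pi^2\sum_j\Lambda_n(s-s_j)$. Both $\zeta(\Lambda_\psi-Q)$ and $\psi^2-1-\sum_j\eta_n(s-s_j)$ are $O(n^{-1}\sum u_j)$. This gives (4.1) and (4.2) with $\varepsilon=O(1/n)$.

Identity (4.7) holds with $\tilde G,\Lambda_n,\tilde\eta$ in place of $G,\Lambda,\eta$. For $j\ne l$ we have $\int u_ju_l=O(n^{-1}\log n)$. With (4.9) and $\ell_n=\pi\int_J\tilde G$ we obtain

$$\ell=K\ell_n-\pi\sum_{j\ne l}\int_J\eta_n'(s-s_j)\eta_n'(s-s_l)\,ds+O(n^{-2}\log n).$$

Put $\theta=\theta_j-\theta_l$ and $f(\xi)=\hat G(\xi)^2/(4\xi^2)$, and write $f_\nu=f(\nu/n)$. By Parseval's identity the last integral is $(\pi n)^{-1}\sum_{\nu>n}f_\nu\cos\nu\theta$. Summation by parts gives

$$2\sin\tfrac\theta2\sum_{\nu>n}f_\nu\cos\nu\theta=-f_{n+1}\sin(n+\tfrac12)\theta+\sum_{\nu>n}(f_\nu-f_{\nu+1})\sin(\nu+\tfrac12)\theta .$$

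The last sum is linear in $f'$ and bounded by $\|f'\|_{L^1(1,\infty)}$, which is finite by Theorem 3.1(3). If $f'$ were smooth with compact support, a second summation by parts would make this sum $O(1/n)$. By density it is $o(1)$, uniformly in $\theta$. Finally $f_{n+1}\to f(1)=\pi\kappa$, by Theorem 3.1(4). □

## 5. Local minima

In (4.3) and (4.8) the numerators oscillate quickly while the denominators hardly move. We therefore freeze the denominators and minimize over the phases.

The matrices that arise are the Lax matrices of the Calogero–Moser and Sutherland systems. The commutation relations below, and the resulting separation of eigenvalues, are classical in that theory; see Kazhdan, Kostant and Sternberg (1978) and Ruijsenaars (1988, 1995). Certifying optimal phases by a diagonal perturbation is standard in angular synchronization; see Bandeira, Boumal and Singer (2017). We combine the two ideas to obtain a certificate for every choice of positions.

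LEMMA 5.1. *Let $\sigma_1<\dots<\sigma_K$. Suppose that either*

(a) $h(v)=v$ *and all* $|\sigma_j|\le L$, *or*

(b) $h(v)=2\sin(v/2)$, *all* $|\sigma_j|<\pi$, *and* $L=1$.

*Put*

$$\Phi(\alpha)=\sum_{j\ne l}\frac{\sin(\alpha_j-\alpha_l)}{h(\sigma_j-\sigma_l)},\qquad\alpha\in\mathbb R^K.$$

*Then there is $\alpha^0$ such that, with $|\cdot|$ the Euclidean norm,*

$$\Phi(\alpha^0+\tau)\ge\Phi(\alpha^0)+\frac{|\tau|^2}{2L}\qquad\text{whenever}\quad\sum_j\tau_j=0,\quad|\tau|\le1 .$$

*If $K$ is even and $\sigma_{K+1-j}=-\sigma_j$ for all $j$, then $\alpha^0$ may be chosen with the same symmetry.*

PROOF. We may assume $K\ge2$. For $\mu\in\mathbb R^K$ with $\sum\mu_j=0$, let $M$ be the Hermitian matrix with diagonal $\mu$ and off-diagonal entries $i/h(\sigma_j-\sigma_l)$. If $z_j=e^{i\alpha_j}$, then $\Phi(\alpha)=z^*Mz$. We claim that for every $\mu$ the two lowest eigenvalues of $M$ satisfy

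$$\lambda_2-\lambda_1\ge1/L. \tag{5.1}$$

In case (a), let $X=\operatorname{diag}(\sigma_j)$ and $w=(1,\dots,1)^T$. Then $XM-MX=i(ww^*-I)$. Let $v_1,v_2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. The diagonal matrix elements of this relation give $|w^*v_1|=|w^*v_2|=1$. The off-diagonal element then gives $(\lambda_2-\lambda_1)|v_1^*Xv_2|=1$. Since $\|X\|\le L$, (5.1) follows.

In case (b), let $X=\operatorname{diag}(e^{i\sigma_j})$ and $w_j=e^{i\sigma_j/2}$. Then $XMX^*=M+I-ww^*$. Interlacing under a rank one perturbation gives $\lambda_2\ge\lambda_1+1$.

Since $\lambda_1\le\min_j\mu_j$, the function $\lambda_1$ attains its maximum on the hyperplane $\sum\mu_j=0$. By (5.1) it is differentiable, and its partial derivatives are the squared moduli of the entries of a unit eigenvector. At the maximum these are all equal. So $\lambda_1$ has an eigenvector $z^0$ with entries $e^{i\alpha_j^0}$. For all $\alpha$, (5.1) now yields

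$$\Phi(\alpha)-\Phi(\alpha^0)\ge\frac1L\Big(K-\frac{|z^*z^0|^2}K\Big). \tag{5.2}$$

For $\alpha=\alpha^0+\tau$ the bracket equals $K^{-1}\sum_{j,l}(1-\cos(\tau_j-\tau_l))$. We have $1-\cos v\ge v^2/4$ for $|v|\le2$, and $\sum_{j,l}(\tau_j-\tau_l)^2=2K|\tau|^2$. So the bracket is at least $|\tau|^2/2$.

By (5.2), the minimizer $z^0$ is unique up to a common phase. In the symmetric case the map $z_j\mapsto\bar z_{K+1-j}$ preserves $\Phi$, so it sends $z^0$ to $e^{i\vartheta}z^0$ for some $\vartheta$. The minimizer $e^{i\vartheta/2}z^0$ is fixed by this map. □

THEOREM 5.2. *Let $\bar x$ be strictly positive on $T$ with $I_F(\bar x)<\infty$, and take cosine or algebraic moments. For all sufficiently large $n$, program $(\tilde P_n)$ has at least $\exp(n^{1/12})$ pairwise disjoint traps, none of which contains a global minimizer.*

*More precisely, for every integer $k$ with $1\le k\le2n^{1/12}$ there are at least $(n^{2/11}/20)^{k-1}$ pairwise disjoint traps whose members have exactly $k$ zeros and objective value $\asymp kn$.*

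PROOF. Choose any gaps $d_1,\dots,d_k\in[n^{2/11},2n^{2/11}]$, and take the targets $d_1+\dots+d_j$, $1\le j\le k$. In the cosine case add their negatives. Call the resulting points $\sigma_1<\dots<\sigma_K$, so that $K=k$ or $K=2k$. Put

$$D=\tfrac12n^{2/11},\qquad L=5n^{35/132}.$$

The quantity $\varepsilon$ of Proposition 4.2 then satisfies

$$L\varepsilon^2=O\big(n^{-1/66}\log^3n+n^{-5/264}\big)\to0. \tag{5.3}$$

Take $\alpha^0$ from Lemma 5.1(a). Adding multiples of $2\pi$, we arrange that $|\alpha^0_j-\sigma_j|\le\pi$, keeping the symmetry in the cosine case. Consider the configurations

$$s_j=\gamma+\alpha_j^0+\tau_j,\qquad\sum_j\tau_j=0,\qquad|\tau|\le1 .$$

In the algebraic case $\gamma$ ranges over $[2\delta n,(\pi-2\delta)n]$. In the cosine case $\gamma=0$ and $\tau_{K+1-j}=-\tau_j$. Either way there are $k$ free parameters, and they are coordinates on the space of tuples $Z$. We obtain a compact set $\mathscr B$ as in Lemma 2.2.

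Proposition 4.2 applies throughout $\mathscr B$. In particular $m$ is finite there, and hypothesis (2) of Lemma 2.2 holds. Replacing the denominators $s_j-s_l$ by $\sigma_j-\sigma_l$ changes the sum in (4.3) by $O(K/D^2)$. Hence

$$e(S)=\kappa p(\gamma)\big(K+\Phi(\alpha^0+\tau)\big)+O(\varepsilon^2),\qquad|\Phi|\le\frac{CK\log n}{D}=o(K). \tag{5.4}$$

We check hypothesis (1). If $|\tau|=1$, replacing $\tau$ by $0$ lowers $e(S)$ by at least $c/L-C\varepsilon^2$. This is positive by (5.3).

In the algebraic case the boundary also contains the configurations with $\gamma$ at an end of its range. Here $p(\gamma)=2x_n/\sin(\gamma/n)$. We fix $\delta$ at the outset, depending only on $\bar x$, so that $p(\gamma)\ge2p(\pi n/2)$ at both ends. By (5.4), moving $\gamma$ to $\pi n/2$ then lowers $e(S)$.

Lemma 2.2 provides a trap. By (2.2) and (5.4), its objective value is $\asymp kn$. Its members have zeros, so they differ from $\pm\sqrt{x_n}$.

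In the variable $s$, the gaps between consecutive zeros of a member differ from $d_2,\dots,d_k$ by at most $2\pi+2<10$. Letting each of $d_2,\dots,d_k$ run through a grid of spacing $20$ therefore gives disjoint traps, at least $(n^{2/11}/20)^{k-1}$ in number. For the first assertion take $k=\lceil n^{1/12}\rceil$. □

THEOREM 5.3. *Take cosine moments and $\bar x\equiv1$. Fix $k\ge1$ and $\delta>0$. For all sufficiently large $n$ the following holds. If $t_1<\dots<t_k$ are points of $T$ at distance at least $\delta$ from each other and from $0$ and $1$, then $(\tilde P_n)$ has a trap whose members have exactly $k$ zeros, the $j$th of which lies within $2/n$ of $t_j$.*

*In particular, there is $c_k>0$ such that for large $n$ there are at least $c_kn^k$ pairwise disjoint traps whose members have exactly $k$ zeros.*

PROOF. Apply Lemma 5.1(b) to the $2k$ points $\pm\pi t_j$. Choose $\alpha^0$ symmetric, with $|\alpha_j^0-(n+\frac12)\sigma_j|\le\pi$. Consider the symmetric configurations

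$$\theta_j=\frac{\alpha_j^0+\tau_j}{n+\frac12},\qquad\tau_{2k+1-j}=-\tau_j,\qquad|\tau|\le1 .$$

Since $\theta_j-\sigma_j=O(1/n)$, Proposition 4.3 gives

$$e(S)=2k\ell_n+\frac{\pi\kappa}n\,\Phi(\alpha^0+\tau)+o(1/n).$$

For large $n$ the value at any $\tau$ with $|\tau|=1$ exceeds the value at $\tau=0$. Hypothesis (2) of Lemma 2.2 holds by Lemma 4.1, so we obtain a trap. Its zeros differ from the $t_j$ by at most $(\pi+1)/(\pi n)<2/n$. For the count, take $\delta=1/(2k+2)$ and let the $t_j$ run through a grid of spacing $5/n$. □

REMARK. The exponent $1/12$ comes from our error estimates, and we do not expect it to be optimal. We prove no upper bound on the number of traps, and we do not show that each trap is a single point.

**Conclusion.** The programs $(P_n)$ and $(\tilde P_n)$ yield the same estimate when solved globally. For positive densities of finite Fisher information, with cosine or algebraic moments, the second program acquires superpolynomially many spurious local minima as moments are added (Theorem 5.2). Their zeros interact through the sine kernel (Propositions 4.2 and 4.3), and the eigenvalue gap (5.1) holds them in place.

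## 6. Examples

In this section primes again refer to $t$. The constraints of $(\tilde P_n)$ are regular at every feasible point. So a local minimizer $y$ solves (1.2) and satisfies the second order condition

$$\int_T(4f'^2+Qf^2)\ge0\qquad\text{whenever }A(yf)=0. \tag{6.1}$$

**Example 6.1. The largest number of zeros.** Suppose a local minimizer $y$ has $k$ zeros. By Sturm's theorem, the form in (6.1) is negative definite on a $k$-dimensional space orthogonal to $y$. On that space $A(yf)=0$ imposes only $n$ conditions. Hence $k\le n$.

The bound is attained by the functions $y_k=\sqrt2\cos k\pi t$ from Example 2.2 of Borwein, Lewis and Noll (1996). Take cosine moments, $\bar x\equiv1$ and $n/2<k\le n$. Then $y_k^2=1+\cos2k\pi t$ is feasible. Write $f=\sum_{\nu\in\mathbb Z}f_\nu e^{i\nu\pi t}$ with $f_{-\nu}=f_\nu$ real. The tangency conditions are $f_{k-j}=-f_{k+j}$ for $0\le j\le n$. Under them the form in (6.1) is $4\pi^2$ times

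$$\sum_{\nu\in\mathbb Z}(\nu^2-k^2)f_\nu^2=5k^2f_0^2+4\sum_{j=1}^{k-1}j^2f_{k+j}^2+2\sum_{\nu>2k}(\nu^2-k^2)f_\nu^2 .$$

This is coercive in $H^1(T)$ on the tangent space. So $y_k$, which is a saddle point for $n=0$, is a strict local minimizer whenever $k\le n<2k$.

**Example 6.2. Complex square roots.** Allow $y$ to be complex, and minimize $4\int|y'|^2$ subject to $A|y|^2=b$. Then every local minimizer is global. This is an instance of the rank deficiency argument of Burer and Monteiro (2005) and Journée, Bach, Absil and Sepulchre (2010).

Indeed, a local minimizer solves (1.2), whose solution space is one-dimensional. After a constant change of phase we may assume $y$ real. Then $if$ is a tangent direction for every real $f$, so the form in (6.1) is nonnegative on all of $H^1(T)$. For any feasible $\tilde y$ it follows that

$$4\int|\tilde y'|^2\ge-\int Q|\tilde y|^2=-\int Qy^2=4\int y'^2 .$$

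Thus all the traps of §5 disappear when the square root is allowed one more real component.

## Appendix

PROOF OF LEMMA 3.2. Fix $|s|\le3\pi n/2$. We have

$$\int_{(\nu-1/2)/n}^{(\nu+1/2)/n}e^{is\xi}\,d\xi=\frac1n\,e^{i\nu s/n}\operatorname{sinc}\frac s{2n}.$$

The integral of $e^{is\xi}$ over a bounded interval is at most $2/|s|$ in modulus, and $|1/\operatorname{sinc}(s/2n)-1|\le C|s|/n$. Therefore the measure

$$e^{is\xi}\Big(\frac1n\sum_\nu\delta_{\nu/n}-d\xi\Big)$$

assigns mass $O(1/n)$ to every bounded interval. This is also clear for $s=0$. By Theorem 3.1(2) and (3), $\hat\Lambda$ and $\hat\eta$ have bounded variation and are $O(\xi^{-2})$ at infinity. Integrating them by parts against this measure proves the lemma. □

PROOF OF LEMMA 4.1. Write $\|f\|_\pm^2=\int_Jf^2q^{\pm1}$. Since $q\le1$, we have $\|f\|_+\le\|f\|_2\le\|f\|_-$. Recall that $r\asymp q$, $p\asymp1/q$ and $r=q^2p$. Let $\Pi$ be the projection onto $\mathscr V_n$ that is orthogonal for $\|\cdot\|_+$. We use three inequalities:

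$$\|f-\Pi f\|_+\le\|f'\|_+, \tag{A.1}$$

$$\|g'\|_-\le C\|g\|_-\qquad(g\in q^2\mathscr V_n), \tag{A.2}$$

$$\|f\|_\infty\le C(\|f\|_++\|f'\|_-). \tag{A.3}$$

In the cosine case, (A.1) and (A.2) follow from Parseval's identity. In the algebraic case put $v=\cos(s/n)$, expand $f$ in the Legendre polynomials $L_\nu(v)$, and expand $g$ in the functions $(1-v^2)L_\nu'(v)$, $1\le\nu\le n+1$. Both inequalities then follow from orthogonality and $((1-v^2)L_\nu')'=-\nu(\nu+1)L_\nu$. Inequality (A.3) follows by integrating $(f^2)'$.

(a) *An identity.* Let $\varphi$ be admissible for $e(S)$, and write $\varphi=\psi(1+h)$. By Hardy's inequality, $\|h\|_+$ and $\|\zeta h'\|_-$ are finite. Off $S$ we have

$$\varphi'^2=\psi^2h'^2+\psi'(\varphi^2/\psi)' .$$

Since $\varphi^2=o(\zeta)$ near $S$, integration by parts produces no boundary terms. Thus $E(\varphi)+\int\Lambda_\psi\varphi^2r=4\int p\psi^2h'^2$. Subtract the same identity for $\varphi=\psi$ and use $\int Q\varphi^2r=\int Qr$. This gives

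$$E(\varphi)=\ell+4\int p\psi^2h'^2-\int(\Lambda_\psi-Q)(\varphi^2-\psi^2)r. \tag{A.4}$$

(b) *The upper bound.* For $g\in q^2\mathscr V_n$, (A.2) gives

$$\sum_{s_j\in S}\ \sup_{|s-s_j|\le1}g^2\le C\int(g^2+g'^2)\le C\|g\|_-^2 .$$

For a small fixed $c_0$, the set $\{\zeta<c_0\}$ therefore carries at most half of $\|g\|_-^2$. Hence $\int\psi^2g^2p\ge c\|g\|_-^2$.

It follows that there is a unique $g\in q^2\mathscr V_n$ with

$$\int\psi^2g\tilde gp=\int(1-\psi^2)\tilde gp\qquad\text{for all }\tilde g\in q^2\mathscr V_n.$$

By (4.2), (A.2) and (A.3), the norms $\|g\|_-$, $\|g'\|_-$ and $\|g\|_\infty$ are $O(\varepsilon)$. So $\varphi_0=\psi\sqrt{1+g}$ is admissible, and (A.4) and (4.1) give

$$E(\varphi_0)\le\ell+C\varepsilon^2,\qquad\|\varphi_0-\psi\|_\infty\le C\varepsilon. \tag{A.5}$$

(c) *The lower bound near $\psi$.* Let $\varphi\ge0$ be admissible, with $E(\varphi)\le E(\varphi_0)$ and $\|\varphi-\psi\|_\infty\le1$. Put

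$$B=\|\zeta h'\|_-,\qquad N^2=\int_{\{\zeta<1\}}h^2.$$

Measuring $s$ from a point of $S$, on either side, we have

$$\int_0^1h^2\le2h(1)^2+4\int_0^1s^2h'^2,\qquad h(1)^2\le\frac2{R-1}\int_1^Rh^2+2R\int_1^Rh'^2 .$$

Summing over $S$ gives, with $C$ independent of $R\ge2$,

$$N^2\le CR^{-1}\|h\|_+^2+CRB^2. \tag{A.6}$$

The function $\zeta h$ is continuous across $S$. Applying (A.1) to it gives

$$\|h-\Pi h\|_+\le\|(1-\zeta)h\|_++\|(\zeta h)'\|_+\le2N+B.$$

Let $\omega=\psi(\varphi+\psi)$. Then $c\zeta^2\le\omega\le C\zeta$ and $\omega h=\varphi^2-\psi^2$. By admissibility and (4.2),

$$\int\omega h\,(\Pi h)\,r=\int(1-\psi^2)(q^2\Pi h)\,p\le\varepsilon\|h\|_+ .$$

Consequently

$$\|h\|_+^2\le N^2+C\int\omega h^2r\le N^2+C\|h\|_+(\varepsilon+N+B).$$

We now fix $R$ so large that (A.6) implies $\|h\|_+\le C(\varepsilon+B)$. Then (A.4) and (4.1) give

$$E(\varphi)\ge\ell+cB^2-C\varepsilon(\varepsilon+B).$$

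Hence $E(\varphi)\ge\ell-C\varepsilon^2$, and (A.5) gives $B\le C\varepsilon$. Apply (A.3) to $\psi h$, using $|\psi'|\le C_0q$. This yields $\|\varphi-\psi\|_\infty\le C\varepsilon$.

(d) *Removal of the restriction.* Let $\varphi\ge0$ attain $e(S)$. Such a function exists by the compactness argument in Lemma 2.2. For $0\le\lambda\le1$ put

$$\varphi_\lambda=\big((1-\lambda)\varphi_0^2+\lambda\varphi^2\big)^{1/2}.$$

These functions are admissible. Since $E$ is convex as a function of $\varphi^2$, they satisfy $E(\varphi_\lambda)\le E(\varphi_0)$.

The number $\|\varphi_\lambda-\psi\|_\infty$ is continuous in $\lambda$ and is at most $C\varepsilon$ for $\lambda=0$. By (c) it takes no value in $(C\varepsilon,1]$. If $C\varepsilon_0<1$, it is therefore at most $C\varepsilon$ for $\lambda=1$. So (c) applies to $\varphi$, and the lemma follows. □
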